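# Kalman's Rank Test for Lipschitz Control Systems: Validity up to Dimension Three and Failure in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lipschitz system $\dot x=f(x,u)$ for which every constant pair $(A,B)$ in the Clarke generalized Jacobian at an equilibrium satisfies Kalman's rank condition, together with Brammer's condition if the controls are confined to a convex set with interior. If the state dimension is at most three, the system is shown to be locally controllable in some finite time, with linear estimates that persist under small continuous perturbations. In every dimension $n\ge4$ this is false, even with one input. It is true in all dimensions if $f$ is directionally differentiable at the equilibrium. Global versions are given for globally Lipschitz $f$, with the conditions imposed on the closed convex hull of all the derivatives.

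**Key Words.** Local controllability, generalized Jacobians, Kalman rank condition, $\gamma$-G inverse differentiability, implicit function theorems.

## 1. Introduction

The subject of this paper is the linear test for the controllability of
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m,\tag{1}$$
when $f$ is Lipschitz but not differentiable.

For smooth $f$, the implicit function theorem shows that (1) is locally controllable at an equilibrium if the derivative $(A,B)$ there defines a controllable linear system (Ref. 3). This is decided by Kalman's rank condition, supplemented by Brammer's condition (Ref. 4) for constrained controls. Controllability is also a main application of open-mapping and implicit function theorems for nondifferentiable mappings, such as the constrained theorems of Bian (Ref. 1) and of Bian and Webb (Ref. 2). In such theorems the derivative is often replaced by a convex set of linear operators, each of which is surjective; see Proposition 2.2 of Ref. 1 and Clarke's inverse function theorem (Ref. 5). One is led to ask whether (1) is locally controllable as soon as each pair in the generalized Jacobian is controllable.

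The tests known to us do not answer this question. Those derived from the nonsmooth maximum principle (Refs. 5 and 6) involve all measurable selections $(A(t),B(t))$ of the generalized Jacobian. Such selections can be uncontrollable on every time interval although all constant ones are controllable (Remark 3.2). Other tests require a controllable convex process tangent to the dynamics (Refs. 7 and 8). Algebraic tests exist for piecewise linear systems whose nonlinearity acts through an output with an invertible or right invertible transfer matrix (Refs. 9 and 10).

We show that the answer is yes for $n\le3$ and no for every $n\ge4$. It is yes for all $n$ if $f$ is directionally differentiable at the equilibrium. The control time is finite, but in general it cannot be taken small. For globally Lipschitz $f$, we impose the test on the closed convex hull of all derivatives. Global controllability then follows if $n\le3$ or if $f$ has a recession function, and it can fail for analytic $f$ if $n\ge4$. For unconstrained controls, a weaker conclusion holds in every dimension: all equilibrium states lie in the closure of one open set whose points can be steered to each other. The same dimension threshold occurs in Kalman's problem on absolute stability (Refs. 11 and 12), although we use no result from that theory.

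Section 2 introduces a continuous, single-step variant of the $\gamma$-G inverse derivative of Refs. 1 and 2 and constructs it by induction on $n$. Section 3 contains the controllability theorems and the counterexample. The use of loops away from the equilibrium, and of continuation along a family of them, is inspired by the return method and by quasistatic deformations (Ref. 13). The use of large and rapidly switching controls is a classical enlargement technique (Ref. 14).

## 2. Regular Points and Invariant Sets

We write $z=(x,u)\in\mathbb R^n\times\mathbb R^m=\mathbb R^N$ and split $n\times N$ matrices as $S=(A,B)$. Finite-dimensional norms are Euclidean or the associated operator norms. Covectors are rows, $\mathbb B$ is the closed unit ball, and $P^\circ$ is the polar of a cone $P$. Sets of mappings carry the topology of locally uniform convergence. A mollifier is a smooth, compactly supported probability density.

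For a Lipschitz mapping $g:\mathbb R^N\to\mathbb R^n$, let $J(g)$ be the closed convex hull of the matrices $D(g*\omega)(z)$, over all $z$ and all mollifiers $\omega$. This is also the closed convex hull of the derivatives of $g$. Three facts follow directly from the definition.

- $g(z+w)-g(z)\in J(g)w$.
- $J(g)$ is not enlarged by averaging translates of $g$ or by passing to $g(r\,\cdot)/r$.
- If $g_i\to g$ and $S\in J(g)$, then $d(S,J(g_i))\to0$.

Let $K\subset\mathbb R^m$ be a closed convex cone with nonempty interior. The conditions of Kalman and Brammer for a compact convex set $\mathcal L$ of matrices are as follows.

(H1) $\operatorname{rank}[B,AB,\dots,A^{n-1}B]=n$ for all $(A,B)\in\mathcal L$.

(H2) $(A-\lambda I)\mathbb R^n+BK=\mathbb R^n$ for all $(A,B)\in\mathcal L$ and $\lambda\in\mathbb R$.

By the Hautus test (Ref. 15), (H1) says that
$$\kappa(S):=\min\{|\varphi(A-\mu I,\,B)|:\ \varphi\in\mathbb C^n,\ |\varphi|=1,\ \mu\in\mathbb C\}$$
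is positive on $\mathcal L$. In particular, (H1) implies (H2) if $K=\mathbb R^m$. The function $\kappa$ is 1-Lipschitz. Both $\kappa$ and (H2) are unchanged by $S\mapsto-S$, by $A\mapsto A-\lambda I$, and by orthogonal changes of the state variable.

Write $x=(\eta,s)\in\mathbb R^{n-1}\times\mathbb R$. We denote by $g^-$ the first $n-1$ components of $g$, regarded as a system with state $\eta$ and control $(s,u)$. The matrices of $J(g^-)$ are those of $J(g)$ with the last row deleted. Taking $\varphi=(\varphi',0)$ shows that this deletion does not decrease $\kappa$. Condition (H2) passes from $J(g)$ to $J(g^-)$, with the cone $\mathbb R\times K$.

We need one observation on uniformity. Let linear operators $S$ with values in $\mathbb R^n$ depend on a parameter in a compact space, with $Sw$ continuous in the parameter for each $w$. If each $S$ maps a convex cone $P$ onto $\mathbb R^n$, then there is one constant $c$ such that
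$$\mathbb B\subset S(P\cap c\mathbb B),\quad\text{for all }S.\tag{2}$$
Indeed, for a given $S$, choose finitely many points of $P$ such that the convex hull of their images contains $2\mathbb B$. For nearby parameters, this hull still contains $\mathbb B$.

By a system we mean a mapping $G(x,u)$ which is Lipschitz on $\mathbb R^n\times Q$ for each bounded set $Q$ of control values. The state reached at time $T$ from $a$ with a bounded measurable control $u$ is denoted by $x_G(T;a,u)$. For uniformly bounded controls, it is Lipschitz in $(a,u)\in\mathbb R^n\times L^1$.

**Definition 2.1.** A point $x^*$ is $M$-regular for $G$ if there are $T,\rho>0$, $\gamma<1$, and a continuous mapping $\Gamma$ from $\mathbb B\subset\mathbb R^n$ to $L^1(0,T)$, whose values are controls bounded by $M$, such that
$$|x_G(T;x^*,\Gamma y)-x^*-\rho y|\le\gamma\rho,\quad\text{for all }y\in\mathbb B.\tag{3}$$
It is regular if it is $M$-regular for some $M$.

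Since $\Gamma(\mathbb B)$ is compact in $L^1$, we may mollify in $t$ at the cost of a small increase in $\gamma$. So, when convenient, we assume that $\Gamma y(t)$ and its $t$-derivative are jointly continuous in $(y,t)$.

**Proposition 2.1.** Let $x^*$ be $M$-regular for $G$, and let the controls $\Gamma y$ take values in a compact set $Q$. There are $R,\varepsilon>0$ such that the following statements hold for all $a,b\in x^*+\varepsilon\mathbb B$.

(i) If $G'$ is a system with $|G'-G|\le\varepsilon$ on $R\mathbb B\times M\mathbb B$, then $a$ is $M$-regular for $G'$.

(ii) If $e$ is continuous on $[0,T]\times\mathbb R^n\times Q$ and $|e|\le\varepsilon$, then, for some $y\in\mathbb B$, there is a solution of
$$\dot x=G(x,\Gamma y)+e(t,x,\Gamma y),\qquad x(0)=a,\quad x(T)=b.$$

**Proof.** Choose $R$ so that the trajectories in (3) stay in $(R-1)\mathbb B$. By Gronwall's inequality, the perturbations in (i) change these trajectories by $O(\varepsilon)$. This proves (i).

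For (ii), given $(y,\xi)\in\mathbb B\times C([0,T];\mathbb R^n)$, solve
$$\dot x=G(x,\Gamma y)+e(t,\xi,\Gamma y),\qquad x(0)=a.$$
For small $\varepsilon$, we have $|x(T)-b-\rho y|\le\gamma\rho+O(\varepsilon)\le\rho$. Hence,
$$(y,\xi)\mapsto\big(y-(x(T)-b)/\rho,\ x\big)$$
is a continuous self-mapping of $\mathbb B\times C([0,T];\mathbb R^n)$ with relatively compact range. Schauder's theorem gives a fixed point, which is the required solution. □

The next proposition uses the surjectivity condition (7) of Ref. 1.

**Proposition 2.2.** Let $g_p:\mathbb R^N\to\mathbb R^n$, $p\in[0,\infty)$, be a continuous path of $L$-Lipschitz mappings with $|g_p(0)|\le H$. Let $P$ be a closed convex cone, and suppose that (2) holds for all $S\in J(g_p)$ and all $p$. Then, for each $\delta\in(0,1]$, there is a continuous path $z(p)\in P$ such that
$$|g_p(z(p))|\le\delta,\qquad |z(p)|\le4c(H+1).$$

**Proof.** Choose $\omega$ so that $h_p=g_p*\omega$ satisfies $|h_p-g_p|\le\delta$ for all $p$. Then $Dh_p(z)$ is jointly continuous and is $\ell$-Lipschitz in $z$, with $\ell$ independent of $p$. Using (2), a partition of unity for $|y|=1$, and homogeneous extension in $y$, we obtain a continuous mapping $w(p,z,y)\in P$ such that
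$$|w|\le c|y|,\qquad|Dh_p(z)w-y|\le|y|/2.$$
Fix $t\in(0,1]$ with $\ell tc^2(H+1)\le1/2$, and put
$$z_0=0,\qquad z_{i+1}=z_i+t\,w(p,z_i,-h_p(z_i)).$$
By induction,
$$|h_p(z_{i+1})|\le(1-t/2)|h_p(z_i)|+\tfrac12\ell t^2c^2|h_p(z_i)|^2\le(1-t/4)|h_p(z_i)|.$$
So $z_i$ converges, uniformly in $p$, to a zero $z(p)\in P$ of $h_p$ with $|z(p)|\le4c(H+1)$. □

**Proposition 2.3.** If $n\ge1$ and $\kappa\ge\kappa_0>0$ on $J(g)$, then
$$\max_{|w|\le1}|g(x,u+w)-g(x,u)|\ge c_0,\quad\text{for all }(x,u),$$
where $c_0>0$ depends only on $\kappa_0$ and $m$.

**Proof.** Taking for $\varphi$ a left eigenvector of $A$, we see that $|B|\ge\kappa_0$ on $J(g)$. Let $\omega=\omega_1(x)\omega_2(u)$, where $\omega_1$ is supported in $\delta\mathbb B$ and $\omega_2$ is fixed and supported in $\mathbb B$. Let $\mu$ be the maximum in the statement and $L$ the Lipschitz constant of $g$. Since $\int\nabla\omega_2=0$,
$$\kappa_0\le|D_u(g*\omega)(x,u)|\le(\mu+L\delta)\|\nabla\omega_2\|_{L^1}.$$
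Now let $\delta\to0$. □

Fix $N$, $L>0$, and $\kappa_0>0$. For $1\le n<N$, let $\mathcal G_n$ be the set of $L$-Lipschitz mappings $g:\mathbb R^N\to\mathbb R^n$ such that $|g(0)|\le1$ and $\kappa\ge\kappa_0$ on $J(g)$. Let $\mathcal G_0$ consist of the trivial mapping into $\mathbb R^0$. Each $\mathcal G_n$ is compact, and $g\mapsto g^-$ maps $\mathcal G_n$ continuously into $\mathcal G_{n-1}$. The following is our main construction.

**Proposition 2.4.** There are $M>0$ and a compact set $\mathcal R_n\subset\mathcal G_n\times\mathbb R^n$ with the following properties.

(i) If $(g,x^*)\in\mathcal R_n$, then $x^*$ is $M$-regular for $g$.

(ii) For every continuous path $g_p\in\mathcal G_n$, $p\in[0,\infty)$, there is a continuous path $x^*(p)$ with $(g_p,x^*(p))\in\mathcal R_n$.

**Proof.** The case $n=0$ is trivial. Suppose that $\mathcal R_{n-1}$ has been constructed. We show that rapid switching supplies, at a small scale, an extra input which controls one state variable directly.

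*Step 1. Adding an input.* For $g\in\mathcal G_n$, put
$$g^+(x,u,\sigma)=g(x,u)+\sigma e_n,$$
where $\sigma$ is a new scalar control and $e_n$ is the last basis vector. We claim that, if $\eta^*$ is regular for $g^-$, then $(\eta^*,0)$ is regular for $g^+$.

Let $T$, $\rho$, and $(s_{y'},u_{y'})$ be the data of Definition 2.1 for $g^-$, mollified in $t$. Let $\chi:[0,T]\to[0,1]$ be smooth, vanish at $0$ and $T$, and equal $1$ outside a set of small measure. For $y=(y',y_n)\in\mathbb B$, put
$$\tilde s_y(t)=\chi(t)s_{y'}(t)+(1-\chi(t))\rho y_nt/T.$$
Let $\eta_y$ be the trajectory of $g^-$ from $\eta^*$ with the control $(\tilde s_y,u_{y'})$. If the set where $\chi\ne1$ is small enough, there is $\gamma'<1$ such that
$$|\eta_y(T)-\eta^*-\rho y'|\le\gamma'\rho,\quad\text{for all }y\in\mathbb B.$$
Define
$$\sigma_y=\dot{\tilde s}_y-e_n\cdot g(\eta_y,\tilde s_y,u_{y'}).$$
These controls are uniformly bounded and depend continuously on $y$ in $L^1$. The pair $(\eta_y,\tilde s_y)$ is the trajectory of $g^+$ from $(\eta^*,0)$ with the control $(u_{y'},\sigma_y)$, and $\tilde s_y(T)=\rho y_n$. This proves the claim.

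The set of pairs $(g,\eta^*)$ with $g\in\mathcal G_n$ and $(g^-,\eta^*)\in\mathcal R_{n-1}$ is compact. Proposition 2.1(i) and a finite covering therefore give $M_1,\varepsilon_1>0$ such that, for every such pair and every system $G$,
$$|G-g^+|\le\varepsilon_1\text{ on }M_1\mathbb B\times M_1\mathbb B\quad\Longrightarrow\quad(\eta^*,0)\text{ is }M_1\text{-regular for }G.\tag{4}$$

*Step 2. Switching.* Let $w_0=0,w_1,\dots,w_k$ be a $c_0/(2L)$-net in the unit ball of $\mathbb R^{N-n}$. Put
$$\bar g(x,u)=\frac1{k+1}\sum_{j=0}^kg(x,u+w_j),$$
and let $\Delta_g(x,u)$ be the $n\times k$ matrix with columns $g(x,u+w_j)-g(x,u)$, $1\le j\le k$. It is bounded and Lipschitz, uniformly in $g\in\mathcal G_n$. By Proposition 2.3,
$$|\Delta_g(z)|\ge c_1:=c_0/2.$$
For $\nu\in\mathbb R^k$ with $|\nu|\le(k+1)^{-2}$, we have
$$\bar g(x,u)+\Delta_g(x,u)\nu=\sum_{j=0}^k\pi_j(\nu)g(x,u+w_j),\tag{5}$$
where the $\pi_j(\nu)$ are nonnegative, are affine in $\nu$, and have sum $1$.

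Suppose that $x^*$ is regular for system (5), through controls $(u_y,\nu_y)$ satisfying this bound on $\nu$. We claim that $x^*$ is regular for $g$. Mollification preserves the bound, so we may take these controls jointly continuous. Divide $[0,T]$ into equal intervals. Divide each of them into $k+1$ consecutive pieces, with lengths proportional to the values of $\pi_j(\nu_y)$ at its left endpoint. On the $j$th piece, use the control $u_y(t)+w_j$.

The new controls are uniformly bounded and depend continuously on $y$ in $L^1$. Evaluate both right-hand sides along the trajectory of (5). By uniform continuity, the integral of their difference over $[0,t]$ tends to zero with the mesh, uniformly in $(y,t)$. By Gronwall's inequality, the endpoints converge uniformly in $y$. This proves the claim.

*Step 3. Definition of $\mathcal R_n$.* For $r\in(0,1]$, let $\mathcal D$ be the compact set of all $(g,z,\theta,O)$ such that $g\in\mathcal G_n$, $O$ is an orthogonal $n\times n$ matrix, and
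$$|z|\le4(L+2)/\kappa_0,\quad|\bar g(z)|\le r,\quad|\theta|\le2/c_1,\quad\Delta_g(z)\theta=Oe_n.$$
For such data, with $z=(x,u)$, define
$$\hat g(\xi,v)=r^{-1}O^T\bar g(x+rO\xi,u+rv),$$
$$G(\xi,v,\sigma)=\hat g(\xi,v)+\sigma O^T\Delta_g(x+rO\xi,u+rv)\theta.$$
Then $\hat g\in\mathcal G_n$, and
$$|G-\hat g^+|\le c_2r|\sigma|\,|(\xi,v)|,$$
where $c_2$ is independent of $r$ and of the data. Fix $r$ so that
$$2c_2rM_1^2\le\varepsilon_1,\qquad2rM_1/c_1\le(k+1)^{-2}.$$

If $(\hat g^-,\eta^*)\in\mathcal R_{n-1}$, then $(\eta^*,0)$ is $M_1$-regular for $G$, by (4). But $G$ is system (5) in the coordinates $(\xi,v)$, with $\nu=r\sigma\theta$. By Step 2,
$$x^*=x+rO(\eta^*,0)\tag{6}$$
is regular for $g$. Let $\mathcal R_n$ be the set of all pairs $(g,x^*)$ so obtained. It is a continuous image of a compact set. Proposition 2.1(i) and a finite covering give a common bound $M$, which proves (i).

*Step 4. Paths.* Apply Proposition 2.2 to $\bar g_p$, with $P=\mathbb R^N$, $c=1/\kappa_0$, $H=L+1$, and $\delta=r$. This gives $z(p)$. Put $\Delta(p)=\Delta_{g_p}(z(p))$.

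Choose $0=p_0<p_1<\cdots\to\infty$ so that $\Delta$ oscillates by at most $c_1/10$ on each $[p_i,p_{i+1}]$. Choose unit vectors $\theta_i$ with $|\Delta(p_i)\theta_i|\ge c_1$. Their signs can be chosen so that consecutive vectors $\Delta(p_i)\theta_i$ have nonnegative inner product. The piecewise linear interpolant $\tilde\theta$ then satisfies
$$|\tilde\theta|\le1,\qquad|\Delta\tilde\theta|\ge c_1/\sqrt2-c_1/10\ge c_1/2.$$
Put $\theta=\tilde\theta/|\Delta\tilde\theta|$, and lift the path of unit vectors $\Delta\theta$ to a path of orthogonal matrices with $Oe_n=\Delta\theta$. We now have a continuous path in $\mathcal D$. The induction hypothesis for $\hat g_p^-$ gives a continuous $\eta^*(p)$, and (6) gives $x^*(p)$. □

We turn to the only argument which requires $n\le3$. A closed set $E$ is invariant for $g$ if no trajectory with a $K$-valued control leaves it in forward time. By the Nagumo–Brezis theorem (Ref. 16) and the density of step controls, this is equivalent to
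$$g(x,u)\in T_E(x),\quad\text{for all }x\in E,\ u\in K,\tag{7}$$
where $T_E(x)=\{v:\liminf_{h\downarrow0}h^{-1}d(x+hv,E)=0\}$.

**Proposition 2.5.** Let $n\le3$, let $g$ be Lipschitz, and let $J(g)$ satisfy (H1)–(H2). Then $\mathbb R^n$ is the only nonempty closed invariant set.

**Proof.** Suppose that $E$ is a counterexample with $n$ minimal. Consider the closed convex cone
$$C=\{v:E+tv\subset E\text{ for all }t\ge0\}.$$

*Step 1. Properties of $C$.* Suppose that $C$ contains a line, which we may take to be $\mathbb Re_n$. Then $n\ge2$ and $E=E^-\times\mathbb R$. By (7), $E^-$ is invariant for $g^-$ with the cone $\mathbb R\times K$, contrary to minimality. So $C$ contains no line, and $C^\circ$ has nonempty interior.

Next, let $u_i\in K$ be bounded, let $r_i\to\infty$, and suppose that $g(0,r_iu_i)/r_i\to v$. The control $r_iu_i$, applied for the time $t/r_i$, moves $x$ to $x+tv+o(1)$. Hence, $v\in C$. This has two consequences.

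First, $C\ne\{0\}$. Indeed, take $\bar u$ with $\bar u+\mathbb B\subset K$. Proposition 2.3, applied to $g(r_i\,\cdot)/r_i$, gives $u_i\in\bar u+\mathbb B$ with $|g(0,r_iu_i)|/r_i\ge c_0/2$, and we pass to a convergent subsequence.

Second, for each $\varphi\in C^\circ$, the set
$$\mathcal L(\varphi)=\{(A,B)\in J(g):\varphi B\in K^\circ\}$$
is nonempty. Otherwise, separation gives $u\in K$ with $\varphi Bu\ge1$ on $J(g)$. Then $\varphi(g(0,ru)-g(0,0))\ge r$ for all $r>0$, and we obtain $v\in C$ with $\varphi v\ge1$. This is impossible.

*Step 2. Adjoint arcs.* We claim that there is $T>0$ such that, for every measurable $(A,B):[0,T]\to J(g)$, the relations
$$\dot\varphi=-\varphi A(t),\qquad\varphi(t)\in C^\circ,\qquad\varphi(t)B(t)\in K^\circ,\quad\text{a.e. on }[0,T],\tag{8}$$
imply $\varphi=0$.

Let $\Sigma$ be the set of unit vectors of $C^\circ$. For a nonzero solution of (8), the arc $\theta=\varphi/|\varphi|$ stays in $\Sigma$ and satisfies
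$$\dot\theta\in V(\theta):=\{-\theta A+(\theta A\theta^T)\theta:(A,B)\in\mathcal L(\theta)\}.\tag{9}$$
The mapping $V$ has compact graph and nonempty convex values on $\Sigma$. Moreover, $0\notin V(\theta)$, since $\theta A=\lambda\theta$ and $\theta B\in K^\circ$ contradict (H2).

For $n=1$, this is already a contradiction. For $n=2$, the set $\Sigma$ is a proper closed arc. The angular velocities in (9) are bounded away from zero and, by connectedness, have one sign. So the durations of the solutions are bounded.

Let $n=3$. By separation and a partition of unity, there is a smooth tangent field $Y$ near $\Sigma$ such that
$$\det(\theta,Y(\theta),v)>1,\quad\text{for all }\theta\in\Sigma,\ v\in V(\theta).$$
The set $\Sigma$ is star-shaped along great circles about an interior point. It omits the antipode of that point, since $C^\circ\ne\mathbb R^3$. Hence, it has a neighborhood $W$, homeomorphic to the plane, on which $Y\ne0$.

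By the Poincaré–Bendixson and Jordan theorems, each maximal orbit of $Y$ in $W$ is an embedded line, closed in $W$, whose two sides belong to different components of its complement (see Ref. 17). A solution of (9) which meets such an orbit crosses it transversally, always in the same sense. Therefore, it meets each orbit at most once.

In a flow box for $Y$, solutions of (9) have bounded speed, and their transverse coordinate increases at a rate bounded below. So each point of $\Sigma$ has a neighborhood and an associated orbit with the following property: any solution on $[t_0,t_0+1]$ which starts in the neighborhood meets the orbit during $(t_0,t_0+1)$. Cover $\Sigma$ by $j$ such neighborhoods. A solution on $[0,j+1]$ would lie in the same neighborhood at two of the times $0,\dots,j$, and would meet one orbit twice. Thus, $T=j+1$ proves the claim.

*Step 3. Conclusion.* Let $P=L^2(0,T;K\times C)$. For measurable $S=(A,B):[0,T]\to J(g)$, let $\mathcal E_S(u,v)$ be the endpoint of
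$$\dot x=A(t)x+B(t)u+v,\qquad x(0)=0.$$
An element of the polar of the convex cone $\mathcal E_SP$ is the terminal value of a solution of (8). So $\mathcal E_SP=\mathbb R^n$. The functions $S$ form a weak-star compact set, on which $\mathcal E_Sw$ is continuous for each $w$. Hence, (2) holds for the operators $\mathcal E_S$ with one constant $c$.

Fix $a\in E$ and a mollifier $\omega$ supported in $\delta\mathbb B$. Let $\Phi(u,v)$ be the endpoint of
$$\dot x=(g*\omega)(x,u)+v,\qquad x(0)=a.$$
The mapping $\Phi$ is continuous and Gâteaux differentiable on $L^2$, and its derivatives are of the form $\mathcal E_S$.

We now argue as in the cone-constrained Theorem 3.1 of Ref. 1. Given $b\in\mathbb R^n$, Ekeland's principle provides $w\in P$ which minimizes
$$|\Phi(\cdot)-b|+\|\cdot-w\|/(2c)$$
on $P$. If $\Phi(w)\ne b$, then (2) gives a direction in $P\cap c\mathbb B$ along which the first term decreases at rate $1$, while the second increases at rate at most $1/2$. This is impossible, so $\Phi(P)=\mathbb R^n$.

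Since $T_E(x)+C\subset T_E(x)$, the set $E$ is invariant for $\dot x=g(x,u)+v$ with controls in $P$. By Gronwall's inequality, every point of $\Phi(P)$ lies within $L\delta Te^{LT}$ of $E$, where $L$ is the Lipschitz constant of $g$. Letting $\delta\to0$ gives $E=\mathbb R^n$, a contradiction. □

## 3. Controllability Theorems

The local and global theorems both come from the next proposition, applied to limits of rescalings of $f$.

**Proposition 3.1.** Let $\mathcal L$ satisfy (H1)–(H2). Let $\mathcal F$ be a compact set of Lipschitz mappings $g$ with $g(0)=0$ and $J(g)\subset\mathcal L$. Suppose that either $n\le3$ or every $g\in\mathcal F$ is positively homogeneous. Then there are $T,R,\varepsilon>0$ and a compact set $Q\subset\operatorname{int}K$ with the following property.

Let $h$ be continuous on $[0,T]\times R\mathbb B\times(Q\cup\{0\})$, with $|h-g|\le\varepsilon$ there for some $g\in\mathcal F$. Let $|a|,|b|\le\varepsilon$. Then
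$$\dot x=h(t,x,u),\qquad x(0)=a,\quad x(T)=b$$
has a solution with $|x(t)|\le R$ and $u(t)\in Q\cup\{0\}$.

**Proof.** Call a control admissible if its values lie in a compact subset of $\operatorname{int}K$. Fix $g\in\mathcal F$, with Lipschitz constant $L$, and fix $\Lambda>L$. Put
$$g_\lambda(x,u)=g(x,u)-\lambda x,\qquad|\lambda|\le\Lambda.$$

*Step 1. A path of regular points.* Let $M$ be given by Proposition 2.4 for the constants $L+\Lambda$ and $\kappa_0=\min_{\mathcal L}\kappa$. Choose $\bar u$ with $\bar u+M\mathbb B\subset\operatorname{int}K$, and let $P=\mathbb R^n\times K$. By (H2), (2), and Proposition 2.2, there is a continuous path
$$z(\lambda)\in(0,\bar u)+P,\qquad|g_\lambda(z(\lambda))|\le1.$$
Here and below, a path on a compact interval is extended by a constant. Apply Proposition 2.4 to $g_\lambda(z(\lambda)+\cdot)$ and translate back. We obtain a continuous path $x^*(\lambda)$ such that $x^*(\lambda)$ is regular for $g_\lambda$, through controls with values in a compact subset of $\operatorname{int}K$.

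We claim that admissible controls steer the system $g$ from $0$ to $x^*:=x^*(0)$, and from $x^*$ to $0$.

*Step 2. The claim for $n\le3$.* By Proposition 2.1(ii), the set reachable from $x^*$ by admissible controls contains a neighborhood of $x^*$. Since the flow of a fixed control is a homeomorphism, this set is open. Its complement is closed and is invariant for $-g$, first under admissible controls and then, by density, under all $K$-valued ones. By Proposition 2.5, the complement is empty. The same argument applies to the set of points which can be steered to $x^*$.

*Step 3. The claim for homogeneous $g$.* Write $a\rightsquigarrow b$ if an admissible control steers $g$ from $a$ to a positive multiple of $b$. This relation is transitive, by homogeneity. If $(\xi,v)$ is a trajectory and control of $g_\lambda$, then $e^{\lambda t}(\xi,v)$ is one of $g$. So, by Proposition 2.1(ii), $x^*(\lambda)$ has a neighborhood in which any two points are related. By connectedness,
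$$x^*(\lambda)\rightsquigarrow x^*(\mu),\quad\text{for all }\lambda,\mu\in[-\Lambda,\Lambda].$$

Proposition 2.1(ii) also gives a loop of $g_\Lambda$ at $x^*(\Lambda)$. Repeat its control periodically. Two trajectories of $g_\Lambda$ with the same control approach each other at the rate $e^{-(\Lambda-L)t}$. Therefore, after enough periods, the trajectory from $0$ lies in the above neighborhood of $x^*(\Lambda)$. Hence, $0\rightsquigarrow x^*(\Lambda)$.

Trajectories of $g_{-\Lambda}$ approach each other at the same rate in backward time, and the same argument gives $x^*(-\Lambda)\rightsquigarrow0$. Thus, $0\rightsquigarrow x^*\rightsquigarrow0$. Scaling the first control proves the claim.

*Step 4. Perturbations.* Take three consecutive time intervals. The first carries the control from $0$ to $x^*$, the second the controls $\Gamma y$ at $x^*$, and the third the control from $x^*$ to $0$. Let $T_g$ be the total time, and let $Q_g\subset\operatorname{int}K$ be a compact set containing all the control values. Choose $R_g$ to bound all arcs on $[0,T_g]$ with
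$$|x(0)|\le1,\qquad|\dot x-g(x,u)|\le1,\qquad u(t)\in Q_g.$$

Suppose that $|h-g|\le\varepsilon_g\le1$ on $[0,T_g]\times R_g\mathbb B\times Q_g$ and that $|a|,|b|\le\varepsilon_g$. Extend $e=h-g$ to all $x$ by radial retraction. Solve $\dot x=g+e$ forward from $a$ on the first interval, and backward from $b$ on the third. Solutions exist by Carathéodory's theorem, and they arrive within $O(\varepsilon_g)$ of $x^*$. If $\varepsilon_g$ is small, Proposition 2.1(ii) joins them on the second interval. The resulting arc stays in $R_g\mathbb B$, so it solves $\dot x=h$.

Finally, cover $\mathcal F$ by finitely many of the neighborhoods
$$\{g':|g'-g|<\varepsilon_g/2\text{ on }R_g\mathbb B\times Q_g\}.$$
Let $T$ and $R$ be the largest of the corresponding $T_g$ and $R_g$, and let $Q$ be the union of the $Q_g$. For a member of the neighborhood of $g$, use $u=0$ on $[0,T-T_g]$. This keeps the state within $O(\varepsilon)$ of $0$. For small $\varepsilon$, the preceding construction applies on the remaining interval. □

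In the following theorem, $\partial f(0)$ is Clarke's generalized Jacobian in all the variables $(x,u)$, that is, the convex hull of the limits of $Df(z_i)$ as $z_i\to0$.

**Theorem 3.1.** Let $f:\mathbb R^N\to\mathbb R^n$ be Lipschitz near $0$, with $f(0)=0$. Let $U$ be a convex set with nonempty interior and $0\in U$, and let $K$ be the closed cone generated by $U$. Suppose that $\partial f(0)$ satisfies (H1)–(H2) and that one of the following conditions holds:

(i) $n\le3$;

(ii) $f$ has a one-sided directional derivative at $0$ in every direction.

Then there are $T,M,k_0,\delta>0$ with the following property. Let $\beta\ge0$, let $|a|+|b|+\beta\le\delta$, and let $e$ be a continuous mapping with $|e(t,z)|\le k_0|z|+\beta$. Then the problem
$$\dot x=f(x,u)+e(t,x,u),\quad u(t)\in U,\quad x(0)=a,\quad x(T)=b\tag{10}$$
has a solution such that
$$\|x\|_\infty+\|u\|_\infty\le M(|a|+|b|+\beta).$$
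In particular, (1) is locally controllable at $0$ in time $T$.

**Proof.** Put $f_r=f(r\,\cdot)/r$, and let $\mathcal F$ be the set of limits of $f_r$ along sequences $r\to0$. By the Arzelà–Ascoli theorem, $\mathcal F$ is nonempty and compact. On any fixed ball, the uniform distance from $f_r$ to $\mathcal F$ tends to zero.

The matrix $D(f_r*\omega)(z)$ is an average of derivatives of $f$ at points within $O(r)$ of $0$. Hence, $J(g)\subset\partial f(0)$ for each $g\in\mathcal F$. In case (ii), $\mathcal F$ consists of the single positively homogeneous mapping $f'(0;\cdot)$. So Proposition 3.1 applies in both cases.

Choose $R'$ so that $R\mathbb B\times(Q\cup\{0\})\subset R'\mathbb B$, and put
$$k_0=\varepsilon/(3R'),\qquad r=3(|a|+|b|+\beta)/\varepsilon.$$
If $r=0$, take $x=0$ and $u=0$. Otherwise, for small $\delta$, the mapping $f_r$ is within $\varepsilon/3$ of some $g\in\mathcal F$ on $R'\mathbb B$. Then
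$$h(t,z)=f_r(z)+e(t,rz)/r$$
is within $\varepsilon$ of $g$ there. Also, $rQ\subset U$ for small $\delta$, because the open sets $t\operatorname{int}U$ increase to $\operatorname{int}K$ as $t\to\infty$. Join $a/r$ to $b/r$ by Proposition 3.1, and multiply the trajectory and the control by $r$. □

If $a$, $b$, and $e$ depend on a parameter, Theorem 3.1 is a constrained implicit function theorem for (10): solutions exist, and tend to zero, as $|a|+|b|+\beta\to0$. Conditions (H1)–(H2) are necessary for linear systems (Ref. 4). So, for $n\le3$, they characterize the compact convex sets $\mathcal L$ for which every Lipschitz system with $f(0)=0$ and $\partial f(0)\subset\mathcal L$ is locally controllable.

Next, we give the global version.

**Theorem 3.2.** Let $f:\mathbb R^N\to\mathbb R^n$ be globally Lipschitz, and let $J(f)$ satisfy (H1)–(H2) for a closed convex cone $K$ with nonempty interior. Suppose that either $n\le3$ or $\lim_{r\to\infty}f(rz)/r$ exists for every $z$. Then there are $T,M>0$ such that any $a\in\mathbb R^n$ can be steered to any $b\in\mathbb R^n$ in time $T$, by a $K$-valued control with
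$$\|u\|_\infty\le M(1+|a|+|b|).$$

**Proof.** Let $\mathcal F$ be the set of limits of $f_r=f(r\,\cdot)/r$ along sequences $r\to\infty$. It satisfies the assumptions of Proposition 3.1, with $\mathcal L=J(f)$. There is $r_0$ such that $h=f_r$ is allowed in that proposition for all $r\ge r_0$. Take $r=r_0+(|a|+|b|)/\varepsilon$, join $a/r$ to $b/r$, and multiply by $r$. □

The limit condition holds for every globally Lipschitz semialgebraic $f$. In particular, a continuous piecewise affine system with finitely many pieces and unconstrained controls is globally controllable, in any dimension, if all convex combinations of its linear parts satisfy Kalman's condition.

Without any restriction on $n$ or any homogeneity, the following remains true.

**Theorem 3.3.** Let $f$ be globally Lipschitz, let $J(f)$ satisfy (H1), and let $U=\mathbb R^m$. Then there are $M>0$ and a nonempty open set $\Omega\subset\mathbb R^n$, any two points of which can be steered to each other, such that
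$$d(x,\Omega)\le M|f(x,u)|,\quad\text{for all }(x,u).$$

**Proof.** The set $\{(z,r):r>|f(z)|\}$ is open and path connected. Choose a continuous path $(z(p),r(p))$, $p\ge0$, with dense image in it, and write $z(p)=(x(p),u(p))$. The mappings
$$g_p=f(z(p)+r(p)\,\cdot)/r(p)$$
form a path in one of the classes $\mathcal G_n$. By Proposition 2.4, there is a bounded continuous path $x^*(p)$ such that the points $x(p)+r(p)x^*(p)$ are regular for $f$.

Let $\Omega$ be the union of the open balls around these points given by Proposition 2.1(ii). By connectedness, any two points of $\Omega$ can be steered to each other. Moreover,
$$d(x(p),\Omega)\le Mr(p),\qquad M:=1+\sup_p|x^*(p)|.$$
The estimate follows by density. □

Our last theorem shows that the dimension bound in Theorems 3.1 and 3.2 cannot be improved.

**Theorem 3.4.** Let $n\ge4$, $m\ge1$, and $U=\mathbb R^m$.

(i) There is a globally Lipschitz $f$, with $f(0)=0$ and with $J(f)\supset\partial f(0)$ satisfying (H1), for which neither the set reachable from $0$ nor the set steerable to $0$ is a neighborhood of $0$, even if all times are allowed.

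(ii) There is a globally Lipschitz real-analytic $f$, with $J(f)$ satisfying (H1), for which (1) is not globally controllable.

**Proof.** First, let $n=4$ and $m=1$. For $|\sigma|\le1$ and $|w|\le3$, put
$$A_\sigma=\begin{pmatrix}0&0&0&0\\ \sigma&0&1&0\\0&-1&0&0\\1&0&0&0\end{pmatrix},\qquad B_w=\begin{pmatrix}1\\1\\0\\w\end{pmatrix}.\tag{11}$$
These pairs form a compact convex set, and
$$\det[B_w,A_\sigma B_w,A_\sigma^2B_w,A_\sigma^3B_w]=-(1+\sigma^2).$$
So $\kappa\ge\kappa_0>0$ on this set.

We let the logarithm of the size of the state play the role of time in an uncontrollable time-varying selection of (11). Let $\alpha\ge1$ be large. For $\eta=(x_1,x_2,x_3)\ne0$, put
$$s=\alpha^{-1}\log|\eta|,\qquad q(s)=(\sin s\cos s,\ 2\sin s,\ 2\cos s),$$
$$\psi(\eta)=q(s)\cdot\eta,\qquad\tau(\eta)=\frac{(q'(s)\cdot\eta)\,x_1x_2\sin s}{\alpha|\eta|^2}.$$
Extend $\psi$, $\tau$, and $x_1\sin s$ by zero at $\eta=0$. Define $f$ by
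$$\begin{aligned}\dot x_1&=\alpha x_1+u,\\ \dot x_2&=\alpha x_2+x_1\sin s+x_3+u,\\ \dot x_3&=\alpha x_3-x_2,\\ \dot x_4&=\alpha x_4+x_1+\tau(\eta)+3|u|.\end{aligned}$$

Since $|\nabla s|=1/(\alpha|\eta|)$, we have, uniformly for $\eta\ne0$,
$$\nabla(x_1\sin s)=(\sin s,0,0)+O(1/\alpha),\qquad\nabla\tau=O(1/\alpha).$$
Thus, $f$ is globally Lipschitz, and $J(f)$ lies within $O(1/\alpha)$ of the convex set of pairs $(\alpha I+A_\sigma,B_w)$. Since $\kappa$ is 1-Lipschitz and is unaffected by $\alpha I$, condition (H1) holds on $J(f)$ for large $\alpha$.

The function $\psi$ is Lipschitz, and
$$\nabla\psi=q+\frac{(q'\cdot\eta)\eta}{\alpha|\eta|^2},\qquad q'+(q_2\sin s,\,-q_3,\,q_2)=(1,0,0).\tag{12}$$
In particular, $|\partial_1\psi+\partial_2\psi|\le5/2+O(1/\alpha)\le3$ for large $\alpha$. Along a trajectory, at almost every time with $\eta\ne0$, (12) gives
$$\frac d{dt}\psi(\eta)=\alpha\psi+x_1+\tau+(\partial_1\psi+\partial_2\psi)u.$$
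Hence, $\Psi:=x_4-\psi(\eta)$ satisfies
$$\dot\Psi=\alpha\Psi+3|u|-(\partial_1\psi+\partial_2\psi)u\ge\alpha\Psi.$$
At almost every time with $\eta=0$, we have $\dot\eta=0$. Then $\frac d{dt}\psi(\eta)=0$, and again $\dot\Psi\ge\alpha\Psi$.

So $e^{-\alpha t}\Psi$ is nondecreasing. All states reachable from $0$ satisfy $\Psi\ge0$, and all states steerable to $0$ satisfy $\Psi\le0$. Since $\Psi(0,0,0,x_4)=x_4$, this proves (i).

For (ii), convolve $f$ with a Gaussian density. The result $\tilde f$ is real-analytic, $J(\tilde f)\subset J(f)$, and $\tilde f-f$ is bounded. The same computation gives $\dot\Psi\ge\alpha\Psi-c$ along the trajectories of $\tilde f$, for some constant $c$. So the proper closed set $\{\Psi\ge c/\alpha\}$ is invariant.

For $n>4$, replace $u$ by $x_5$ in these equations and append the chain of integrators $\dot x_5=x_6,\dots,\dot x_n=u$. The Hautus test shows that (H1) is preserved, and the inequalities for $\Psi$ are unchanged. For $m>1$, add inputs on which $f$ does not depend. □

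**Remark 3.1.** The time $T$ in Theorem 3.1 cannot be taken arbitrarily small. For $T_0>0$, the system
$$\dot x_1=u,\qquad\dot x_2=x_1+T_0|u|$$
satisfies the assumptions with $U=\mathbb R$. From the origin, however,
$$x_2(T)=\int_0^T\big[(T-t)u+T_0|u|\big]\,dt\ge0,\quad\text{for }T\le T_0.$$

**Remark 3.2.** The system
$$\dot x_1=u,\quad\dot x_2=|x_1|+x_3+u,\quad\dot x_3=-x_2,\quad\dot x_4=x_1+3|u|$$
has the pairs (11) as its generalized Jacobian at $0$, so Theorems 3.1 and 3.2 apply with $U=\mathbb R$. Take
$$\sigma(t)=\sin t,\qquad w(t)=q_1(t)+q_2(t),\qquad\varphi(t)=(-q(t),1).$$
By (12), $\dot\varphi=-\varphi A_{\sigma(t)}$ and $\varphi B_{w(t)}=0$ for all $t$. Thus, a test which requires all time-varying selections of the generalized Jacobian to be controllable fails for this system on every time interval.
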